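\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\one}{\mathbf{1}}
\newcommand{\starint}{\prescript{\ast}{}\int}
\DeclareMathOperator{\st}{\mathbf{st}}

\begin{document}

\title{Limiting Spherical Integrals by Monotone Convergence}
\author{Claude}
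\date{Autonomous unpublished manuscript}

\begin{abstract}
For fixed $k$, the first $k$ coordinates of a uniformly random point on
$S^{n-1}(\sqrt{n})$ become standard Gaussian as $n$ grows. We show that this
classical limit is a monotone one: for $n \geq k+3$, the distributions of
these coordinates, multiplied by constants that increase to one, increase to
the Gaussian measure. This gives a short proof of Alam's theorem that, for a
Borel function on $\R^k$ with a finite Gaussian moment of some order $p>1$,
the spherical means converge to the Gaussian mean, which is also a Loeb
integral over a hyperfinite-dimensional sphere. The proof covers $p=1$ as
well. It uses no gamma functions, and its only estimate is Bernoulli's
inequality. Alam's inequalities between spherical means and Gaussian norms
come out as a by-product.
\end{abstract}

\maketitle

\section{Introduction}
The idea that Gaussian measures are shadows of high-dimensional spheres goes
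back to the kinetic theory of gases. Its mathematical form traditionally bears
the name of Poincar\'e; see Diaconis--Freedman \cite[Section 6]{DF} for the
history and for doubts about that attribution.

Throughout, $k \in \N$ is fixed and $\mu$ is the standard Gaussian measure on
$\R^k$. We write $S_n$ for $S^{n-1}(\sqrt{n})$, the sphere of radius
$\sqrt{n}$ about the origin of $\R^n$, and $\bar{\sigma}_n$ for its surface
area measure normalized to have mass one. A function on $\R^k$ (or a subset of
$\R^k$) is regarded as living on $S_n$, for $n > k$, through the first $k$
coordinates. The classical result is the following.

\begin{theorem}[Poincar\'e's theorem]\label{Poincare}
If $f \colon \R^k \to \R$ is bounded and Borel, then
\begin{align}\label{limit}
 \lim_{n \to \infty} \int_{S_n} f \, d\bar{\sigma}_n = \int_{\R^k} f \, d\mu.
\end{align}
\end{theorem}

Continuing the nonstandard study of spheres by Cutland--Ng \cite{CN}, Alam
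\cite[Theorem 5.8]{Alam} extended \eqref{limit} to all $f \in L^p(\R^k,\mu)$
with $p>1$, and expressed the limit as a Loeb integral over a sphere of
hyperfinite dimension. His proof starts from Theorem \ref{Poincare} and builds
a general criterion for passing to unbounded functions. He verifies the
criterion by disintegrating the spherical integral, splitting the domain in
two, and using H\"older's inequality and Stirling's formula.

The shortest earlier route that we know compares densities directly.
Diaconis--Freedman \cite{DF} and D\"umbgen--Samworth--Wellner
\cite[Section 4.2]{DSW} bounded the ratio of the spherical and Gaussian
densities in order to estimate total variation distances. Closest to our
subject is the work of Peterson--Sengupta \cite[Theorem 2.3]{PS}, who proved
the analogue of \eqref{limit} for affine slices of spheres when $p>1$.
Specialized to the whole sphere, their argument computes the density of the
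first $k$ coordinates, finds the limit of its normalizing constant (a ratio of
gamma functions), obtains a majorant by maximizing the density ratio, and
applies dominated convergence. Each of these density bounds already implies
\eqref{limit} for $p=1$, and for $k=1$ that statement is among the exercises
to Stroock \cite[Section 2.1]{Stroock}. We therefore do not claim the endpoint
$p=1$ of \eqref{limit} as new.

Our contribution is the observation that, suitably scaled, the spherical
densities \emph{increase} with the dimension. There is then no constant to
evaluate and no majorant to find. This one fact yields results of three kinds:
\begin{itemize}
 \item The limit \eqref{limit} for every nonnegative or $\mu$--integrable
 Borel function, without treating bounded functions first.
 \item Inequalities between spherical means and Gaussian $L^p$ norms, for
 $p \geq 1$ and $n \geq k+3$, with constants that decrease to one.
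 \item The representation of the Gaussian mean of a $\mu$--integrable Borel
 function as a Loeb integral.
\end{itemize}

\subsection{Summary and motivation of the results}
Write $a_+ \defeq \max\{a,0\}$. The first $k$ coordinates on $S_n$ have a
density proportional to $(n-\norm{x}^2)_+^{(n-k-2)/2}$. It is customary to
divide the base by $n$. The base $1-\norm{x}^2/n$ then fails to match the
exponent, and the leftover factor $(1-\norm{x}^2/n)^{-(k+2)/2}$ is the
obstacle described in \cite[Remark 5.1]{Alam}. We divide by $n-k-2$ instead:
\begin{align}\label{identity}
 \frac{n-\norm{x}^2}{n-k-2} = 1+\frac{u(x)}{m},
 \quad \text{where } m \defeq \frac{n-k-2}{2}
 \text{ and } u(x) \defeq \frac{k+2-\norm{x}^2}{2}.
\end{align}
The function $u$ does not depend on $n$. So the density is a constant multiple
of $(1+u/m)_+^m$, which increases to $e^u$, a constant multiple of the
Gaussian density. This leads to the following monotone form of Theorem
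\ref{Poincare}, in which $\uparrow$ denotes convergence of a nondecreasing
sequence.

\begin{theorem}\label{monotone}
There are constants $c_n \in \R_{>0}$ for $n \in \N_{\geq k+3}$, depending
only on $n$ and $k$, such that $c_n \uparrow 1$ and
\begin{align}\label{monotone limit}
 c_n \int_{S_n} f \, d\bar{\sigma}_n \ \uparrow \ \int_{\R^k} f \, d\mu
 \quad \text{for all Borel } f \colon \R^k \to \R_{\geq 0}.
\end{align}
The integrals are allowed to be infinite.
\end{theorem}

The ingredients are old. The density formula is classical, and integrating the
increasing sequence $(1+s/m)_+^m$ is a textbook way to obtain Euler's limit
formula for the gamma function. The set $\norm{x}^2=k+2$, where $u$ vanishes,
appears in \cite{DF} and \cite{PS} as the place where the density ratio is
largest. We are not aware of an earlier statement of the monotonicity in
\eqref{monotone limit}.

From Theorem \ref{monotone} we deduce the main theorem of \cite{Alam}, whose
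nonstandard terms are explained in Section \ref{background}. Since
$L^p(\R^k,\mu) \subseteq L^1(\R^k,\mu)$ for $p>1$, the following statement
contains every assertion of \cite[Theorem 5.8]{Alam}.

\begin{theorem}\label{main}
Let $f \colon \R^k \to \R$ be Borel and $\mu$--integrable. Then:
\begin{enumerate}[(i)]
 \item\label{main limit} The function $f$ is integrable on
 $(S_n,\bar{\sigma}_n)$ for all $n \in \N_{\geq k+3}$, and \eqref{limit} holds.
 \item\label{main tails} We have
 $\displaystyle \lim_{t \to \infty} \lim_{n \to \infty}
 \int_{S_n \cap \{\abs{f} \geq t\}} \abs{f} \, d\bar{\sigma}_n = 0$.
 \item\label{main Loeb} For all $N > \N$, the function ${^*}f$ is
 $S$--integrable on $S_N$, and
 \[
  \int_{S_N} \st({^*}f) \, dL\bar{\sigma}_N = \int_{\R^k} f \, d\mu.
 \]
\end{enumerate}
\end{theorem}

\subsection{Structure of the paper}
Section \ref{background} fixes the nonstandard vocabulary, which is needed
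only for Theorem \ref{main}\ref{main Loeb}. Theorem \ref{monotone} is proved
in Section \ref{quick proof}. In Section \ref{integrable}, we read off the
inequalities and prove Theorem \ref{main}. Neither Theorem \ref{Poincare} nor
any result of \cite{Alam} is assumed. Appendix \ref{appendix}, on which
nothing else depends, estimates the constants $c_n$.

\section{A minimum of nonstandard analysis}\label{background}
As in \cite{Alam}, we work in a sufficiently saturated nonstandard extension
of a superstructure whose ground set contains a copy of each $\R^n$; see
Albeverio et al.\ \cite{AFHL} for background. The notation $N > \N$ means that
$N \in {^*}\N \setminus \N$, and $a \approx b$ means that $a-b$ is
infinitesimal. The standard part of a finite $a \in {^*}\R$ is $\st(a)$. For
infinite $a$, we set $\st(a) = \pm\infty$ according to its sign.

For $N > \N$, the $N^{\text{th}}$ term in the extension of the sequence of
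Borel probability spaces $(S_n,\bar{\sigma}_n)$ is an internal probability
space $(S_N,\bar{\sigma}_N)$. Besides the transfer principle, we use two basic
facts.
\begin{enumerate}[(a)]
 \item\label{fact limits} If a real sequence $(a_n)$ converges to $a \in \R$,
 then $a_N \approx a$ for all $N > \N$.
 \item\label{fact Loeb} (Loeb \cite{Loeb}) The map
 $A \mapsto \st(\bar{\sigma}_N(A))$ on the ${^*}$--Borel subsets of $S_N$
 extends uniquely to a countably additive probability measure on the
 sigma-algebra that they generate. Its completion is the \emph{Loeb measure}
 $L\bar{\sigma}_N$.
\end{enumerate}

The next notion is due to Anderson \cite{Anderson}. Among the equivalent
defining conditions listed in \cite[Theorem 2.11]{Alam}, we use the second.

\begin{definition}\label{S-integrable}
A ${^*}$--integrable function $F \colon S_N \to {^*}\R$ is
\emph{$S$--integrable} if it is finite $L\bar{\sigma}_N$--almost everywhere and
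\[
 \starint_{S_N} \abs{F} \one_{\{\abs{F} > M\}} \, d\bar{\sigma}_N \approx 0
 \quad \text{for all } M > \N.
\]
\end{definition}

\section{A quick monotone proof of Poincar\'e's theorem}\label{quick proof}
For $n \in \N_{\geq k+3}$, let $m>0$ and $u$ be as in \eqref{identity}, and
define
\[
 w_n(x) \defeq \left(1+\frac{u(x)}{m}\right)_+^{m}
 \quad \text{for all } x \in \R^k.
\]

\subsection{The distribution of the first $k$ coordinates}
We need the classical density formula only up to a constant factor, and in
that form it is a matter of scaling.

\begin{lemma}\label{density}
For all $n \in \N_{\geq k+3}$ and all Borel $f \colon \R^k \to \R_{\geq 0}$,
we have
\begin{align}\label{ratio}
 \int_{S_n} f \, d\bar{\sigma}_n
 = \frac{\int_{\R^k} f w_n \, dx}{\int_{\R^k} w_n \, dx}.
\end{align}
\end{lemma}

\begin{proof}
Apart from an equator of area zero, $S_n$ consists of the graphs of $\pm h$,
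where $h(x,y) \defeq (n-\norm{x}^2-\norm{y}^2)^{1/2}$ on the open ball of
radius $\sqrt{n}$ in $\R^k \times \R^{n-k-1}$. The area element of either
graph is $(1+\norm{\nabla h}^2)^{1/2}\,dy\,dx = (\sqrt{n}/h)\,dy\,dx$. For
fixed $x$ with $\norm{x}^2<n$, put $r \defeq (n-\norm{x}^2)^{1/2}$.
Substituting $y=rz$ gives
\[
 \int_{\norm{y}<r} \frac{dy}{h(x,y)}
 = r^{n-k-2} \int_{\norm{z}<1} \frac{dz}{\sqrt{1-\norm{z}^2}}.
\]
The last integral does not depend on $x$, and $r^{n-k-2} = (2m)^m w_n(x)$ by
\eqref{identity}. Also, $w_n(x)=0$ when $\norm{x}^2 \geq n$. By Tonelli's
theorem, the surface integral of $f$ over $S_n$ is therefore
$A_n \int f w_n\,dx$, with $A_n$ independent of $f$. The case $f=1$ shows that
$0<A_n<\infty$, and dividing by that case gives \eqref{ratio}.
\end{proof}

\subsection{Letting the dimension increase}
Recall Bernoulli's inequality: $(1+a)^\theta \geq 1+\theta a$ for $a \geq -1$
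and $\theta \geq 1$. It implies that
\begin{align}\label{Bernoulli}
 \left(1+\frac{s}{m}\right)_+^{m} \leq \left(1+\frac{s}{m'}\right)_+^{m'}
 \quad \text{for all } s \in \R \text{ and } 0<m<m'.
\end{align}
Indeed, the left side vanishes if $s \leq -m$. Otherwise, take $a=s/m'$ and
$\theta=m'/m$, and raise both sides to the power $m$.

\begin{proof}[Proof of Theorem \ref{monotone}]
By \eqref{Bernoulli} and the limit $(1+s/m)^m \to e^s$, we have
$w_n \uparrow e^u$ pointwise. Since $e^{u(x)}$ is a constant multiple of
$e^{-\norm{x}^2/2}$, we have $d\mu = Z^{-1}e^u\,dx$ for some $Z \in \R_{>0}$.
Let $c_n \defeq Z^{-1}\int w_n\,dx$. By Lemma \ref{density} and the monotone
convergence theorem,
\begin{align}\label{one line}
 c_n \int_{S_n} f \, d\bar{\sigma}_n = \frac{1}{Z}\int_{\R^k} f w_n \, dx
 \ \uparrow \ \frac{1}{Z}\int_{\R^k} f e^u \, dx = \int_{\R^k} f \, d\mu.
\end{align}
Taking $f=1$ shows that $c_n \uparrow 1$.
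\end{proof}

\section{Poincar\'e's theorem for integrable functions}\label{integrable}
\subsection{An inequality between spherical and Gaussian means}
Each term of a nondecreasing sequence is at most its limit. Together with
$\norm{g}_{L^1(\mu)} \leq \norm{g}_{L^p(\mu)}$, Theorem \ref{monotone} thus
gives the following.

\begin{corollary}\label{inequality}
For all $p \in \R_{\geq 1}$, all Borel $g \in L^p(\R^k,\mu)$, and all
$n \in \N_{\geq k+3}$,
\[
 \int_{S_n} \abs{g} \, d\bar{\sigma}_n
 \leq \frac{1}{c_n}\,\norm{g}_{L^p(\mu)}.
\]
\end{corollary}

The constants $1/c_n$ are at most $1/c_{k+3}$ and decrease to one. Hence this
contains both \cite[Theorem 5.6]{Alam} and \cite[Corollary 5.7]{Alam}, with
constants and ranges of $n$ that do not depend on $p$.

\subsection{The limit, and its value as a Loeb integral}
\begin{proof}[Proof of Theorem \ref{main}]
\ref{main limit} Integrability is the case $p=1$ of Corollary
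\ref{inequality}. For \eqref{limit}, apply Theorem \ref{monotone} to the
positive and negative parts of $f$, divide by $c_n \to 1$, and subtract.

\smallskip
\ref{main tails} By \ref{main limit}, applied to
$\abs{f}\one_{\{\abs{f} \geq t\}}$, the inner limit exists and equals
\[
 \tau(t) \defeq \int_{\{\abs{f} \geq t\}} \abs{f} \, d\mu.
\]
Since $f$ is $\mu$--integrable, $\tau(t) \to 0$ as $t \to \infty$.

\smallskip
\ref{main Loeb} Fix $N > \N$. For $a \in \R$, the subset $\{\st({^*}f) > a\}$
of $S_N$ is the increasing union over $j \in \N$ of the ${^*}$--Borel sets
$\{{^*}f > a+1/j\}$, so it is Loeb measurable. By \ref{main limit} for
indicator functions, and facts \ref{fact limits} and \ref{fact Loeb},
\[
 L\bar{\sigma}_N\bigl(\st({^*}f) > a\bigr)
 = \lim_{j \to \infty} L\bar{\sigma}_N\bigl({^*}f > a+\tfrac{1}{j}\bigr)
 = \lim_{j \to \infty} \mu\bigl(f > a+\tfrac{1}{j}\bigr)
 = \mu(f > a).
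\]
Thus $\st({^*}f)$ has the same distribution under $L\bar{\sigma}_N$ as $f$ has
under $\mu$. In particular, it is finite almost everywhere, it is Loeb
integrable, and its integral is $\int f \, d\mu$.

Finally, ${^*}f$ is ${^*}$--integrable on $S_N$ by \ref{main limit} and
transfer. For $M > \N$ and $t \in \N$, fact \ref{fact limits} and the proof of
\ref{main tails} give
\[
 0 \leq \starint_{S_N} \abs{{^*}f}\one_{\{\abs{{^*}f} > M\}} \, d\bar{\sigma}_N
 \leq \starint_{S_N} \abs{{^*}f}\one_{\{\abs{{^*}f} \geq t\}} \, d\bar{\sigma}_N
 \approx \tau(t).
\]
As $\tau(t) \to 0$, the first integral is infinitesimal. This verifies
Definition \ref{S-integrable}.
\end{proof}

\begin{remark}
The appendix of \cite{Alam} asks for the largest class of functions satisfying
\eqref{limit}. The subtraction in the proof of \ref{main limit} needs only one
of the two parts of $f$ to be $\mu$--integrable. So \eqref{limit} holds in
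$[-\infty,\infty]$ for every Borel $f \colon \R^k \to \R$ for which its right
side is defined as a Lebesgue integral.
\end{remark}

\appendix
\section{The constants and the rate of convergence}\label{appendix}
The values of the $c_n$ played no role above. They too can be estimated
without gamma functions.

\begin{proposition}
Let $n \in \N_{\geq k+3}$. For $p=1$, the constant $1/c_n$ in Corollary
\ref{inequality} is the best possible. Furthermore, for all Borel
$B \subseteq \R^k$,
\begin{align}\label{rate}
 \abs{\bar{\sigma}_n(B)-\mu(B)} \leq 1-c_n \leq \frac{k+2}{n-k-2}.
\end{align}
\end{proposition}

\begin{proof}
By the first equality in \eqref{one line}, we have
$c_n\bar{\sigma}_n(B) = \int_B w_n e^{-u}\,d\mu$. The continuous function
$w_n e^{-u}$ equals one where $u=0$. Hence, if $C<1/c_n$, the open set
$U \defeq \{w_n e^{-u} > Cc_n\}$ is nonempty and satisfies
$\bar{\sigma}_n(U) > C\mu(U)$. This proves the first assertion.

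From $c_n\bar{\sigma}_n(B) \leq \mu(B)$ we get
$\bar{\sigma}_n(B)-\mu(B) \leq 1-c_n$. The same bound for the complement of
$B$ completes the first inequality in \eqref{rate}.

The second inequality is trivial for $n=k+3$, so assume that $m \geq 1$. By
\eqref{Bernoulli} we have $e^{-u} \geq (1-u/m)_+^m$. Another use of
Bernoulli's inequality gives
\[
 c_n = \int_{\R^k} w_n e^{-u}\,d\mu
 \geq \int_{\R^k} \left(1-\frac{u^2}{m^2}\right)_+^m d\mu
 \geq 1-\frac{1}{m}\int_{\R^k} u^2\,d\mu.
\]
Under $\mu$, the function $\norm{x}^2$ has mean $k$ and variance $2k$. Thus
$\int u^2\,d\mu = (k+2)/2$, and \eqref{rate} follows.
\end{proof}

Inequality \eqref{rate} recovers the total variation bound of
Diaconis--Freedman \cite{DF}, which in this normalization is $(k+3)/(n-k-3)$
for $n \geq k+4$. It is weaker than the bound $1-\sqrt{1-(k+2)/n}$ of
D\"umbgen--Samworth--Wellner \cite[Section 4.2]{DSW}.

\end{document}
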